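# Speculative Pointer Chasing: What Does Bounded Context Cost?

Claude

*Autonomous unpublished manuscript*

Zhao et al. [1] separate random from sequential memory access in their Language Model Agent Machine (LAM). Following $k$ pointers in a random table of size $n$ takes $\Omega(kn)$ head moves, provided the machine never reads a cell before learning its address. For machines that may read ahead and hold $C$ blocks of context, they conjecture the cost $\min\{kn,n^2/C\}$ up to polylogarithmic factors. We prove this conjecture and sharpen it. **Access:** the optimal expected cost is $\Theta(\min\{kn,n^2/C\})$, with no logarithmic gap, whenever $C\le n^{1-\delta}$ or $k\ge n^{\delta}$ for a fixed $\delta>0$. The lower bound allows bounded error and a writable tape. In the remaining range our bounds differ by at most a factor $O(\log n/\log k)$, and the logarithm-free formula can fail. **Communication:** two players holding random permutations of size $m$ need $\Omega(m\log k)$ bits to follow $k$ pointers in a sufficiently small constant fraction of $k$ rounds, for $k$ up to a constant fraction of $m$. This order is optimal for $k\ge\log m$.

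## 1. Introduction

An agent with sequential memory passes over many cells on its way to the one it needs. It can read those cells and keep a summary in context. The real cost of the sequential interface depends on how much such a summary can help.

The access theorem of Zhao et al. [1, Theorem 2] excludes this behaviour by assuming that executions are *non-speculative*. Without that assumption, their lower bound is $n/9$ expected head moves [1, Proposition 14], and their upper bound is $O(\min\{kn,(n^2/C)\log C\})$. They conjecture that the upper bound is optimal up to polylogarithmic factors [1, Remark 3]. We improve both bounds.

- **Speculation is limited by context (Section 4).** A machine with $s$ bits of workspace needs $\Omega(n\min\{k,(n/s)\log k\})$ expected head moves, even if it errs with probability $1/3$ and writes on the tape (Theorem 2). This proves the conjecture.
- **The factor $\log C$ is avoidable (Section 4).** A deterministic, always-correct, read-only machine makes $O(\min\{kn,n^2/C\})$ expected moves (Theorem 3).
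- **Saving rounds requires superlinear communication (Section 5).** The lower bound follows from a tight round–communication tradeoff for two random permutations (Theorem 4).

**What the exact order requires.** A block holds $\Theta(\log n)$ bits, so a linear communication bound would leave a logarithmic gap. With superlinear communication, the players can learn a great deal about every pointer. They might, for example, identify a small set that the path rarely leaves. We rule this out by counting cycles: such a set would give the input more short cycles than a random permutation has.

**Table 1. Expected head moves with speculation.**

| | Zhao et al. [1] | This paper |
|---|---|---|
| Lower bound | $\Omega(n)$; zero error, read-only | $\Omega(\min\{kn,\frac{n^2\log k}{C\log n}\})$; bounded error, writable |
| Upper bound | $O(\min\{kn,\frac{n^2}{C}\log C\})$ | $O(\min\{kn,\frac{n^2}{C}\})$ |
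| $C=\sqrt n$, $k=n/4$ | $\Omega(n)$ and $O(n^{3/2}\log n)$ | $\Theta(n^{3/2})$ |

## 2. Related Work

**Rounds in pointer chasing.** For $k$ steps and $k-1$ rounds, deterministic protocols need linear communication in the worst case [2], [3]. That does not bound the average cost on a random input. The distributional bounds [2], [4], [5] reach $\Omega(m/k+k)$. They are nearly tight at $k-1$ rounds, but lose up to a factor $k$ in our application. Bounds for layered permutations also lose powers of $k$ [6]. With unlimited rounds, Fischer et al. [7] prove $\Omega(k\log(m/k))$ for arbitrary functions.

**Superlinear bounds.** For constant $k$, bounds of order $m$ times an iterated logarithm are known [8], [9], and an $\Omega(m\log m)$ bound holds for two rounds [10]. The closest recent work is by Zhang [11]. He proves $\Omega(m\log m)$ for a many-round problem in which whole vectors are transported through layers of permutations. He notes that such a bound is unknown for pointer chasing itself with more rounds and general $k$, even far below $\sqrt k$ rounds. Theorem 4 supplies it for the two-permutation version, for polynomially large $k$ and up to a constant fraction of $k$ rounds.

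**Borrowed ideas.** Exposing unusually likely edges is the density-restoring method [12], applied to pointer chasing in [3], [5]. Removing correlations by an entropy decrement follows correlation rounding [13]. Cycles in large rectangles of matchings were studied by Raz and Spieker [14] and by Zhang [11], whose three-edge shortcut resembles our repair step. We use Chatterjee's singular-value notion of spectral gap [15]. Landmark walkers and the conversion of head moves into messages come from [1, Remark 3 and Lemma 13]. Recovering a small set from power sums is standard [16]. List ranking in $O(n/C)$ passes was known when each pass may rewrite the stream [17].

## 3. Machines and Protocols

**Task.** Cell $i$ of a linear tape holds $\pi(i)$, where $\pi$ is a uniform permutation of $[n]$. The head starts at cell $a_0=1$. With $a_{j+1}=\pi(a_j)$, the machine must emit $a_k$. The number of unit head moves is $Q_{\rm move}$. Throughout, $n$ is sufficiently large and $2\le k\le n/4$.

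**Bounded-workspace class** [1, Remark 3]. These machines are always correct and have a read-only tape. They use $C$ context blocks, each wide enough for one index, together with $O(\log n)$ register bits and $n^{O(1)}$ steps. Tool and verifier calls are arbitrary fixed maps of resident blocks. We fix the constants in this definition, large enough for Theorem 3.

**Definition 1** (Workspace). A single-head machine has *workspace $s\ge\log_2 n$* if its configuration, excluding the tape contents and the head position, takes at most $2^s$ values. It may toss fresh coins, write on the tape, and use additional blank cells.

A bounded-workspace LAM has $s=O(C\log n)$ [1, Lemma 13].

**Protocols.** A protocol is a binary tree whose internal nodes belong to Alice or Bob and whose leaves carry outputs. A round is a maximal sequence of bits sent by one player. Either player may start. Bounds on rounds and bits are worst-case bounds.

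## 4. Access: Trading Context against Head Motion

**Theorem 1** (Context–motion law). *For $1\le C\le n$, let $Q^\star$ be the least value of $\mathbb E[Q_{\rm move}]$ in the bounded-workspace class. Then*

$$\Omega\Big(\min\Big\{kn,\ \frac{n^2}{C}\cdot\frac{\log k}{\log n}\Big\}\Big)\le Q^\star\le O\Big(\min\Big\{kn,\ \frac{n^2}{C}\Big\}\Big).$$

*For fixed $\delta>0$, if $C\le n^{1-\delta}$ or $k\ge n^\delta$, then $Q^\star=\Theta_\delta(\min\{kn,n^2/C\})$.*

The display follows from the next two theorems. For the last assertion, the ratio of logarithms is at least $\delta/2$ when $k\ge n^{\delta/2}$. When $k<n^{\delta/2}$ and $C\le n^{1-\delta}$, both minima equal $kn$.

**Theorem 2** (Speculative lower bound). *Every machine with workspace $s$ that emits $a_k$ with probability at least $2/3$, over $\pi$ and its coins, satisfies*

$$\mathbb E[Q_{\rm move}]=\Omega\big(n\min\{k,(n/s)\log k\}\big).$$

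*Proof idea.* Cut the tape at a rarely crossed position and reveal the pointers that stay on one side. What remains is an instance of Theorem 4 (Appendix B).

**Theorem 3** (Upper bound). *For $1\le C\le n$, a deterministic machine in the bounded-workspace class has $\mathbb E[Q_{\rm move}]=O(\min\{kn,n^2/C\})$.*

*Proof idea.* With fixed landmarks, the longest gap between them costs a factor $\log C$. We instead keep launching walkers from unvisited cells, which we recover from small sketches. When $n/4^j$ cells remain, $\Theta(C/2^j)$ new walkers suffice. Both space and time then form geometric series (Appendix C.1).

## 5. Communication: The Price of Saving Rounds

Let $V_A,V_B$ be disjoint sets of size $m$. Alice holds a uniform bijection $V_A\to V_B$, and Bob holds an independent uniform bijection $V_B\to V_A$. Let $\sigma$ be their union. Fix $v_0\in V_A$ and put $v_j=\sigma^j(v_0)$.

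**Theorem 4** (Round–communication tradeoff). *There are absolute constants $\eta,c_0\in(0,1/2)$ with the following property. For $2\le\ell\le\eta m$, a randomised protocol with at most $c_0\ell$ rounds and $c_0m\ln\ell$ bits outputs a vertex of $\{v_\ell,\dots,v_{\lfloor\eta m\rfloor}\}$ with probability at most $1/10$.*

*Proof idea.* We run the protocol while publicly exposing a small fraction of the edges. Short walks then behave like a Markov chain whose kernel is the conditional mean of $\sigma$. Traces of powers of this kernel bound the expected number of short cycles from below, and a second nearly invariant vector would double that bound. The kernel therefore mixes. As a result, the exposed path from $v_0$ advances only a bounded distance per round on average (Appendix A).

The labelling method of [8], [10], [11, Appendix B] shows where the bounds cannot be strengthened.

**Proposition 5** (Limits). *(i) For $\log m\le\ell\le\eta m$ and large $m$, the vertex $v_\ell$ can be computed in $c_0\ell$ rounds with $O(m\log\ell)$ bits. (ii) For $k=\lfloor\sqrt{\log n}\rfloor$ and $C=\lfloor n/k\rfloor$, one has $Q^\star=O(n\sqrt k)=o(\min\{kn,n^2/C\})$.*

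## 6. Conclusion

When $C\le n^{1-\delta}$, an optimal harness can do one of two things, up to a constant factor. It can follow the pointers one at a time, or it can spend $\Theta(n/C)$ sweeps building shortcuts. Randomness, bounded error and tape writes do not improve this order. The exact order remains open only when $C=n^{1-o(1)}$ and $k=n^{o(1)}$.

## A. Proof of Theorem 4

Fix a small absolute constant $\eta>0$. Constants in $O(\cdot)$ do not depend on $\eta$. The notation $o(1)$ refers to $\ell\to\infty$, uniformly in $m\ge\ell/\eta$.

We may assume that the protocol is deterministic. We may also assume that $\ell$ is large. For bounded $\ell$, a small $c_0$ permits no communication, and a fixed output succeeds with probability $O(\eta)$. Put

$$r=\lfloor\eta^2\ell\rfloor,\quad w=\lfloor\ell^{1/100}\rfloor,\quad K=w^\eta,\quad \kappa=\tfrac14\ln(K/13),$$

$$W=w^3,\quad L=w^5,\quad R=w^8,\quad \varepsilon=m^{-1/10}.$$

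Then $r\ge w^{99}$ and $\varepsilon\le w^{-10}$. For small $c_0$, the protocol has at most $r/4$ rounds and $T=\eta\kappa m$ bits.

### A.1. The exposure process

The players alternate *turns*, starting with Alice. Each announcement is a function of the speaker's input and the public history. Given the history, the inputs are therefore independent and uniform on sets $X_A,X_B$. Let $\mathcal H_t$ be the history after turn $t$, and put

$$p_t(x,y)=\Pr[\sigma(x)=y\mid\mathcal H_t].$$

Some announced edges are declared *exposed*. They divide the vertices into cycles and maximal directed paths. We call the paths *chains*, including those with one vertex. An edge belongs to the player who holds it. A chain has type $PQ$ if the unexposed edge entering it belongs to $P$ and the one leaving it belongs to $Q$.

The process uses *targets*.

- In turns $1,\dots,r$, the targets are $\lceil\eta m/r\rceil\le2\eta m/r$ public, independent, uniform vertices.
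- In turns $r+1,\dots,t^*=r+\lfloor\eta m\rfloor$, the only target is the protocol's output.
- There are then $R+1$ turns with no targets.

This makes at most $2\eta m$ turns. In each turn the speaker $P$, whose opponent is $Q$, performs four steps.

1. **Repair.** Expose the edge leaving every $PP$ chain.
2. **Walk.** Expose the edge leaving the chain of $v_0$, if it belongs to $P$. Then, for each target, expose the edge entering its chain, if it belongs to $P$.
3. **Speak.** Continue the protocol for up to $\lceil4T/r\rceil$ bits, stopping when it ends or requires $Q$ to speak.
4. **Clean.** Apply the following tests until neither applies, breaking ties by a fixed rule.

For the tests, let $N$ be the current number of unexposed edges of $P$, and write $(N)_j=N(N-1)\cdots(N-j+1)$. Let $p$ be the current $m\times m$ matrix of $P$'s edge probabilities, and let $p^E$ be this matrix conditioned on $E\subseteq X_P$. The norm $\|\cdot\|_1$ is entrywise. The threshold $\lambda\in\{\kappa,4\kappa\}$ is specified below.

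- *Spread test.* Suppose a set $e$ of $j\ge1$ unexposed potential edges of $P$ has $\Pr[e\subseteq\sigma]>4\exp(\lambda j)/(N)_j$. Announce whether $e\subseteq\sigma$, and if so expose $e$.
- *Stability test.* Suppose a set $E\subseteq X_P$ of density $\rho>0$ has $\|p^E-p\|_1^2>2m^{3/2}(1+\ln(1/\rho))$. Announce whether the input lies in $E$.

Each test shrinks $X_P$ or exposes an edge, so cleaning terminates. Until the protocol ends, each pair of turns completes a round or sends $\lceil4T/r\rceil$ bits. The protocol therefore ends by turn $r$.

**Chain types.** Let $b_t$ count the edges exposed in steps 2 and 4 of turn $t$, with $b_0=0$. Inductively, $P$'s turn starts with no $QQ$ chain. After repair, every chain has type $PQ$ or $QP$. Each later exposure joins a $QP$ chain to a $PQ$ chain. Hence:

> After $P$'s turn $t$ there are no $PP$ chains and exactly $b_t$ chains of type $QQ$. The next repair exposes $b_t$ edges.

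The *front* $y_t$ is the end of the chain containing $v_0$, if there is such a chain. During $P$'s turn, the front crosses unexposed edges of $P$ and passes through $PP$ chains until it enters a $PQ$ chain or closes a cycle. We call this movement the *run* of the turn.

**Thresholds.** The *load* of a turn is its number of walk exposures plus $1/\kappa$ times its number of protocol bits. There are at most $5\eta m$ walk exposures in all. The total load is at most $m$, and each turn has load at most $m/r$.

Turns are grouped into alternating stretches, starting with a light one.

- A *light* stretch uses $\lambda=4\kappa$. It ends at the first turn $t$ at which its accumulated load is at least $m/K^2$ and $b_t\le m/R$.
- A *deep* stretch uses $\lambda=\kappa$. It ends at the first turn $t$, other than its initial turn, with $b_t\le m/K^2$.

There are at most $K^2$ deep stretches.

Call time $t$ *live* if at most $m/10$ edges are exposed. Call it *calm* if it is live, $t\ge2$, and $b_t\le m/R$. A deep stretch contains at most $K^2$ live times, and the time just before it is calm if it is live.

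Since $(N)_j\ge(N/\mathrm e)^j$, cleaning gives the following at every live time, for any $j$ unexposed potential edges of one player:

$$\Pr[\text{all }j\text{ edges occur}\mid\mathcal H_t]\le(K/m)^j.\tag{1}$$

This also holds for a player who has not yet spoken. For $t\ge2$, either player, and any set $E$ of density $\rho$, cleaning gives

$$\|p^E-p\|_1\le m^{3/4}\sqrt{2+2\ln(1/\rho)}.\tag{2}$$

The right side of (2) is at most $\varepsilon^2m$ when $\rho\ge m^{-2L}$.

### A.2. Few edges are exposed

**Lemma 6** (Exposure budget). *With probability $1-o(1)$, every time is live and every light turn has $b_t\le m/(2K)$.*

*Proof.* Let $D\ge0$ be the sum over both players of $\ln(N!/|X_P|)$. Initially $D=0$. Consider the change $\Delta D$ caused by one announcement.

A protocol bit has $\mathbb E\exp(\Delta D)\le2$. A repair or walk exposure has at most $N$ outcomes and decreases $N$ by one, so $\mathbb E\exp(\Delta D)\le1$. For a spread test that succeeds with probability $\rho$,

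$$\mathbb E\exp\big((\Delta D+\lambda\cdot\#\text{new exposures})/2\big)\le\rho/2+\sqrt{1-\rho}\le1.$$

A stability test has $\Delta D\ge0$ and $\mathbb E\Delta D\le\rho(1+\ln(1/\rho))$. Let $h\le2m\ln m$ be the sum over $x$ of the conditional entropy of $\sigma(x)$. No announcement increases $h$ in expectation. By Pinsker's inequality and Cauchy–Schwarz, a stability test decreases its expectation by at least

$$\rho\|p^E-p\|_1^2/(2m)\ge\sqrt m\,\mathbb E\Delta D.$$

All stability tests together therefore add at most $2\sqrt m\ln m$ to $D$ in expectation.

Apply Markov's inequality to this contribution. Apply the exponential supermartingale inequality to the other contributions, with a union bound over intervals of turns. With probability $1-o(1)$, for all $s<t$,

$$D_t-D_s+\sum_{\text{cleaning exposures in }(s,t]}\lambda\le\#\{\text{protocol bits in }(s,t]\}+m^{3/4}.\tag{3}$$

Taking $s=0$ gives at most $2\eta m$ cleaning exposures. Including walks and repairs, at most $14\eta m\le m/10$ edges are exposed.

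Now let $(s,t]$ be a light stretch, with $a$ cleaning exposures, $g$ walk exposures and $\beta$ protocol bits. At most $R$ turns have $b_u>m/R$, so

$$g+\beta/\kappa\le m/K^2+(R+1)m/r\le2m/K^2.$$

At time $s$, neither player admits a spread test with threshold $\kappa$. If a player subsequently exposes $j$ edges, that player's input set shrinks to a fraction at most $4\exp(\kappa j)/(N)_j$ of its size at time $s$. Their contribution to $D$ thus falls by at most $\kappa j+\ln4$.

The stretch exposes at most $b_s+2(a+g)$ edges. Inequality (3) now gives

$$4\kappa a\le\beta+m^{3/4}+3+\kappa(b_s+2a+2g).$$

Since $b_s\le m/K^2$, we obtain $a+g\le5m/K^2\le m/(2K)$. □

### A.3. Short walks are nearly Markov

In this subsection, fix a calm time $t_0$ and condition on $\mathcal H_{t_0}$. Only live times $t\in[t_0,t_0+K^2]$ are considered.

Let $x_0$ be a fixed vertex or an independent uniform vertex, and put $x_i=\sigma^i(x_0)$. For $i<L$, let $q_{t,i}$ be the law of $x_{i+1}$ given $\mathcal H_t,x_0,\dots,x_i$. Call $(t,i)$ a *defect* if $q_{t,i}$ and $p_t(x_i,\cdot)$ have total variation distance greater than $\varepsilon$.

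Let $d_t$ be the total variation distance between the law of $(x_0,\dots,x_L)$ given $\mathcal H_t$ and the Markov law with kernel $p_t$ and the same initial distribution. Put $d_t=0$ if $t$ is not live.

**Lemma 7** (Local Markov property). *The probability of any defect is at most $w^{-2}$, and $\mathbb E d_t\le w^{-2}$ for each $t$.*

*Proof.* Let $P$ own the edge leaving $x_i$. The inputs are independent given $\mathcal H_t$. Hence $q_{t,i}$ is row $x_i$ of $p^E$, where $E$ says that $P$'s input contains $P$'s edges of the path so far.

The conditional probability of a path is at most the density of the corresponding event $E$ for either player. There are at most $m^L$ paths of a given length from $x_0$. So, for each time, length and player, this density is below $m^{-2L}$ with probability at most $m^{-L}$. Discard these events.

Choose a defect $(t,i)$ with $i$ least, and then with $t$ least. The edge leaving $x_i$ is unexposed; let $P$ own it. Either $t=t_0$ or $P$ speaks in turn $t$, because $Q$'s turn does not change $P$'s conditional distribution.

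Some earlier edge of the path is unexposed, since otherwise $q_{t,i}=p_t(x_i,\cdot)$. Let $x_jx_{j+1}$ be the last such edge. Then $x_{j+1},\dots,x_i$ is a chain, and $(t,j)$ is not a defect. There are two cases.

- The edge $x_jx_{j+1}$ belongs to $P$. The chain has type $PP$, so $t=t_0$ and $x_{j+1}$ is one of at most $m/R$ known vertices.
- The edge belongs to $Q$. Then $E$ is already determined by $\mathcal H_t,x_0,\dots,x_j$. By (2), conditioning on $E$ moves at most $\varepsilon m$ rows by more than $\varepsilon$. The vertex $x_{j+1}$ starts a chain ending at one of these rows.

In both cases $x_{j+1}$ lies in a set $S$ determined by $\mathcal H_t,x_0,\dots,x_j$. When $(t,j)$ is not a defect, (1) bounds the conditional probability of this by $\varepsilon+K|S|/m$. Summing over $(t,j)$, the probability of a defect is

$$O(K^3L\varepsilon+LK/R)=O(K/w^3).$$

Until a defect occurs, the true walk and the Markov walk can be coupled with failure probability at most $\varepsilon$ per step. Thus $\mathbb E d_t\le O(K/w^3)+L\varepsilon\le w^{-2}$. □

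For chains $\gamma,\gamma'$ at a live time $t$, define

$$M_t(\gamma,\gamma')=p_t(\text{end of }\gamma,\ \text{start of }\gamma').$$

This matrix is doubly stochastic. Its order lies in $[m,2m]$, and its entries are at most $K/m$. Its positive powers obey the same entry bound.

Let $\mathrm{Cyc}$ count the cycles of $\sigma$ with at most $wK^2$ vertices. Call a live time $t$ *rich* if

$$\mathbb E[\mathrm{Cyc}\mid\mathcal H_t]\ge\sum_{j=2}^w\frac{\operatorname{tr}M_t^j}{j}-2.$$

**Lemma 8** (Traces give cycles). *With probability $1-O(K^5/w)$, every live time in $[t_0,t_0+K^2]$ is rich. In particular, every calm time is rich.*

*Proof.* Take $x_0$ uniform. Closing a cycle has probability of order $1/m$, so it needs a finer estimate than Lemma 7.

*Closing edges.* Call $(t,i)$ a *closing defect* if $x_0$ starts a chain, $x_i$ ends a chain, and

$$q_{t,i}(x_0)<p_t(x_i,x_0)-\varepsilon/m.$$

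The edges entering $x_0$ and leaving $x_i$ then belong to the same player $P$. For a given $i$, take the least such $t$. As before, $t=t_0$ or $P$ speaks in turn $t$.

Let $\gamma_1,\dots,\gamma_j$ be the chains traversed by $x_0,\dots,x_i$. The path uses an unexposed edge of $P$, since otherwise conditioning on it would not change $P$'s distribution.

One possibility is that $\gamma_1$ or $\gamma_j$ has type $PP$, which forces $t=t_0$. By double stochasticity, this has probability at most $1/R$ under the Markov law, for each $j$.

Otherwise, the first and last unexposed edges of the path belong to $Q$. Then $j\ge4$, and $P$'s event $E$ is determined by $\gamma_2,\dots,\gamma_{j-1}$. If its density is at least $m^{-2L}$, then (2) leaves at most $\varepsilon m^2$ choices of $(\gamma_1,\gamma_j)$ that give a closing defect. The Markov probability of a path is at most

$$\frac1{2m}\Big(\frac Km\Big)^2\prod_{a=2}^{j-2}M_t(\gamma_a,\gamma_{a+1}).$$

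The products sum to at most $2m$ over all middle sequences. This case therefore has Markov probability at most $K^2\varepsilon$ for each $j$.

Sum over $j\le L$, transfer to the true law using $d_t$, and sum over $t$. Add the negligible probability that $E$ has small density. A closing defect has probability $O(K^2/w^2)$.

*Counting.* Fix $t$. Let $\chi_j$ indicate that $x_0$ starts a chain and that the first $j$ chains traversed have at most $wK^2$ vertices, counted with multiplicity. Put

$$S=2m\sum_{j=2}^w\frac{\chi_jM_t(\gamma_j,\gamma_1)}j,\qquad 0\le S\le2Kw.$$

Closed $j$-step walks of $M_t$ have total weight $\operatorname{tr}M_t^j$. The sum of weight times number of vertices is

$$j\sum_\gamma|\gamma|\,M_t^j(\gamma,\gamma)\le2jK.$$

By Markov's inequality, the mean of $S$ under the Markov law is at least $\sum_{j=2}^w\operatorname{tr}M_t^j/j-2/K$.

Form $S'$ from $S$ by requiring the chains to be distinct and replacing $M_t(\gamma_j,\gamma_1)$ by the true closing probability $q_{t,i}(x_0)$, where $x_i$ ends the $j$-th chain. A cycle made of $j$ chains has $j$ possible starts. Under the true law, therefore, $\mathbb E[S'\mid\mathcal H_t]\le\mathbb E[\mathrm{Cyc}\mid\mathcal H_t]$.

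If the true path repeats a chain, its next edge is determined by its past, which is a defect by (1). So $S'\ge S-2w\varepsilon$ whenever there is no defect of either kind. It follows that

$$\mathbb E[\mathrm{Cyc}\mid\mathcal H_t]\ge\sum_{j=2}^w\frac{\operatorname{tr}M_t^j}j-1-2Kw\big(d_t+\Pr[\text{a defect of either kind}\mid\mathcal H_t]\big).$$

The last subtracted term exceeds $1$ with probability $O(K^3/w)$. A union bound over $t$ proves the first claim. Richness of $t_0$ is determined by $\mathcal H_{t_0}$ and has positive conditional probability, which proves the second. □

### A.4. Short cycles force mixing

Call a doubly stochastic matrix $M$ *mixing* if $\|(I-M)v\|_2\ge w^{-2}\|v\|_2$ for every real $v\perp\mathbf1$. Call a live time $t$ mixing if $M_t$ is.

**Lemma 9** (Trace dichotomy). *Let $M$ be doubly stochastic, of order between $m$ and $2m$, with entries at most $K/m$. Then*

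$$\sum_{j=2}^w\frac{\operatorname{tr}M^j}j\ge d\ln(w/K^2)-O(1),$$

*where $d=1$ if $M$ is mixing and $d=2$ otherwise. If $M$ is mixing, then for all $\gamma,\gamma'$,*

$$\sum_{i=1}^{2W}M^i(\gamma,\gamma')\le3W/m.\tag{4}$$

*Proof.* Put $\rho_0=1-1/K$, $\rho_1=1-K/w$, and $\omega_j=(\rho_1^j-\rho_0^j)/j\in[0,1/j]$. For $|z|\le1$,

$$\sum_{j\ge2}\omega_jz^j=\int_{\rho_0}^{\rho_1}\frac{uz^2}{1-uz}\,du.$$

At $z=1$ this is at least $\ln(w/K^2)-1$. For every such $z$, its real part is at least $-6|z|^2/K$, because $\operatorname{Re}(\zeta^2/(1-\zeta))\ge-6|\zeta|^2$ for $|\zeta|<1$. That inequality is immediate for $|\zeta|\le1/2$. For larger $\zeta$, use $\zeta^2/(1-\zeta)=(1-\zeta)^{-1}-1-\zeta$ and $\operatorname{Re}(1-\zeta)^{-1}\ge1/2$.

Let $A$ be a real Euclidean contraction with $\|A\|_F^2\le3K$ and with eigenvalue $1$ of multiplicity at least $d$. By Schur's inequality, its eigenvalues satisfy $\sum|z|^2\le3K$. The terms with $j>w$ contribute at most $3K\rho_1^w/(w(1-\rho_1))\le3$ in absolute value. Summing over eigenvalues gives

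$$\sum_{j=2}^w\omega_j\operatorname{tr}A^j\ge d\ln(w/K^2)-O(1).\tag{5}$$

The matrix $M$ is a contraction with $\|M\|_F^2\le2K$, and $\operatorname{tr}M^j\ge0$. This proves the bound with $d=1$.

Suppose that $M$ is not mixing. Choose a unit vector $v\perp\mathbf1$ with $\|Mv-v\|_2<w^{-2}$. Then

$$\|M^{\mathsf T}v-v\|_2^2\le2-2\langle v,Mv\rangle\le2w^{-2}.$$

Let $\Pi=I-vv^{\mathsf T}$ and $A=vv^{\mathsf T}+\Pi M\Pi$. This contraction fixes both $v$ and $\mathbf1$, and $\|A\|_F^2\le2K+1$. Moreover,

$$M-A=v(M^{\mathsf T}v-v)^{\mathsf T}+\Pi(Mv-v)v^{\mathsf T}$$

has trace norm at most $3/w$. Telescoping gives $|\operatorname{tr}M^j-\operatorname{tr}A^j|\le3j/w$. Inequality (5) now gives the bound with $d=2$.

Finally, suppose that $M$ is mixing. Every $v\perp\mathbf1$ equals $(I-M)u$ for some $u$ with $\|u\|_2\le w^2\|v\|_2$. Every partial sum $\sum_{i=0}^aM^iv$ therefore has norm at most $2w^2\|v\|_2$. Rows and columns of $M$ have squared norm at most $K/m$. Write $M^i=M\,M^{i-2}M$ for $i\ge2$, and split the relevant row and column into constant and mean-zero parts. The sum in (4) is at most

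$$K/m+2W/m+2w^2K/m\le3W/m.\qquad\square$$

**Lemma 10** (Mixing at all rich times). *With probability at least $1-5\eta$, every rich time $t\le t^*$ is mixing.*

*Proof.* Let $\tau$ be the first rich time that is either not mixing or greater than $t^*$. This is a stopping time. If all times are live, one of the last $R+1$ times is calm and hence rich. So $\tau$ exists with probability $1-o(1)$.

A uniform permutation has on average $1/j$ cycles of length $j$. Applying this to $\sigma^2$ on $V_A$ gives $\mathbb E\,\mathrm{Cyc}\le1+\ln(wK^2)$.

Let $\theta$ be the probability that $\tau$ exists and is not mixing. Conditioning on $\mathcal H_\tau$ and applying Lemma 9,

$$(1-o(1)+\theta)(1-2\eta)\ln w-O(1)\le(1+2\eta)\ln w+1.$$

Hence $\theta\le4\eta/(1-2\eta)+o(1)\le5\eta$. □

### A.5. The front rarely meets a target

A turn *hits* a current target if its run enters the chain that contained the target at the start of the turn.

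**Lemma 11** (Few hits). *The probability of any hit is $O(\eta)+o(1)$.*

*Proof.* By Lemmas 6, 8 and 10, the following hold outside an event of probability $5\eta+o(1)$:

- all times are live;
- every light turn has $b_t\le m/(2K)$;
- every time $t\le t^*$ that is calm or lies in a deep stretch is mixing.

Here Lemma 8 is applied just before each of the at most $K^2$ deep stretches. We charge this exceptional event once and do not condition on its complement.

**Turns following a deep turn.** Let $t_0$ be the time just before a deep stretch, and apply Lemma 7 with $x_0=y_{t_0}$. Suppose that $t\in[t_0,t_0+K^2]$ is mixing and that the front has advanced at most $(t-t_0)w^4$ edges since $t_0$. These conditions are determined by $\mathcal H_t$, and the next $w^4$ edges lie within $x_0,\dots,x_L$.

Consider the next run under the Markov law. There are at most $m/10$ chains of type $PP$. By (4), the probability of staying among them for $2W$ steps is at most $3/20$, from any start. The run therefore takes at most $4W$ chain steps in expectation.

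Each step traverses at most $2K$ vertices in expectation and enters a target's chain with probability $O(K/r)$. So the run exceeds $w^4$ edges or hits a target with Markov probability $O(K/w)$. Passing to the true law adds at most $d_t$.

Induct along each stretch and sum over the $O(K^4)$ turns involved. Outside the exceptional event, a hit in a turn following a deep turn has probability $O(K^5/w)=o(1)$.

**The other turns.** Fix a target that is current for $I\ge r$ turns, and let $z_t$ be the start of its chain. Any function of $(y_t,z_t)$ is taken to be zero if $t$ is not live or either vertex is undefined. Put $V_t=p_t(y_t,z_t)\le K/m$.

If $t$ is live and $b_t\le m/(2K)$, sum (1) over all sequences of $PP$ chains that the run could traverse. This gives

$$\Pr[\text{turn }t+1\text{ hits the target}\mid\mathcal H_t]\le V_t+\sum_{j\ge1}b_t^j(K/m)^{j+1}\le V_t+2K^2b_t/m^2.$$

The last terms sum to at most $K^2/m\le I/m$ over live times. It remains to bound the sum of the $V_t$.

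Drop the first two relevant times and at most $W$ final ones. Divide the rest into windows $\{s,\dots,s+W-1\}$. Within a window, the edges leaving $y_t$ and entering $z_t$ both belong to the next speaker.

At most $R$ windows start at a live time that is not calm. These windows and the dropped times contribute $O(RWK/m)=O(I/m)$. Outside the exceptional event, every other window starts at a mixing time. It therefore suffices to prove

$$\sum_{\text{windows}}\mathbb E\Big[\mathbf1_{\{s\text{ mixing}\}}\sum_{t=s}^{s+W-1}V_t\Big]=O(I/m).\tag{6}$$

*The kernel changes slowly.* Let $\psi(u)=u^2$ for $0\le u\le K/m$, continued beyond $K/m$ by its tangent line. Since $p_t$ is a martingale and $\psi$ is convex,

$$F_t=\mathbb E\sum_{x,y}\psi(p_t(x,y))$$

is nondecreasing and lies in $[0,4K]$. Put $g_s=F_{s+W}-F_s$, so that $\sum_sg_s\le4K$.

Call a potential edge of a player *free* if it goes from the end of a chain to the start of a chain. The quantity $\psi(p_t)-\psi(p_s)-\psi'(p_s)(p_t-p_s)$ is nonnegative, and it equals $(p_t-p_s)^2$ on edges that are free at a live time $t\ge s$. Its linear term has mean zero. By Cauchy–Schwarz, for either player and $s\le t\le s+W$,

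$$\mathbb E\Big[\mathbf1_{\{t\text{ live}\}}\sum_{\text{free }(x,y)}|p_t(x,y)-p_s(x,y)|\Big]\le m\sqrt{g_s}.\tag{7}$$

*Most turns take single steps.* For $s<t\le s+W$, call turn $t$ *plain* if $\sigma(y_{t-1})\ne z_{t-1}$ and the following holds for the time-$(t-1)$ chains starting at $\sigma(y_{t-1})$ and ending at $\sigma^{-1}(z_{t-1})$: each has different entering and leaving owners and is unchanged since time $s$. In a plain turn, $y_t$ is the end of the first chain and $z_t$ is the start of the second.

Let $u_s$ be the expected value of $b_s$ plus the number of exposures in turns $s+1,\dots,s+W$, counting only turns that end at live times. Then $\sum_su_s\le m/5$. Put

$$\alpha_s=K(1+u_s)/m+K^2\sqrt{g_s}+K^2\varepsilon.$$

By (1), the probability that $t-1$ is live, both vertices are defined, and turn $t$ is not plain is $O(\alpha_s)$. Also by (1), given a live history $\mathcal H_{t-1}$, the turn is plain and produces a specified pair $(y_t,z_t)$ with probability at most $(K/m)^2$.

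Let $P$ speak in turn $t+1$. Turn $t$ changes neither $P$'s conditional distribution nor $P$'s free edges. For any $\mathcal H_{t-1}$-measurable function $0\le G\le G_{\max}$ on those edges, we obtain

$$\mathbb E\,G(y_t,z_t)\le O(\alpha_s)G_{\max}+(K/m)^2\,\mathbb E\Big[\mathbf1_{\{t-1\text{ live}\}}\sum_{y,z}G(y,z)\Big].\tag{8}$$

We apply (8) twice. First, with $G=|p_t-p_s|$, inequality (7) gives

$$\mathbb E|V_t-p_s(y_t,z_t)|=O(K\alpha_s/m).\tag{9}$$

Second, let $G(y,z)$ be the total variation distance between the law of $(\sigma(y),\sigma^{-1}(z))$ given $\mathcal H_t$ and the product $p_s(y,\cdot)\otimes p_s(\cdot,z)$.

For fixed $y$, apply (2) to the events $\{\sigma(y)=x\}$ and average over $x$. By Jensen's inequality, the distances to $p_t(y,\cdot)\otimes p_t(\cdot,z)$ sum over $z$ to at most $m^{3/4}\sqrt{2+2\ln m}\le\varepsilon m$.

The distance between corresponding rows, or columns, of $p_t$ and $p_s$ is the sum of the positive parts of $p_t-p_s$. For the rows and columns in question, these parts are supported on free edges. By (7), the expectation on the right of (8) is thus at most $m^2(\varepsilon+2\sqrt{g_s})$. Hence

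$$\mathbb E\,G(y_t,z_t)=O(\alpha_s).\tag{10}$$

*Telescoping.* Let $\varphi_j(y,z)\in[0,K/m]$ be the entry of $M_s^{2j+1}$ from the time-$s$ chain ending at $y$ to the time-$s$ chain starting at $z$. Thus $\varphi_0(y,z)=p_s(y,z)$. Put

$$\Phi_{j,t}=\mathbb E[\mathbf1_{\{s\text{ mixing}\}}\varphi_j(y_t,z_t)].$$

Averaging $\varphi_j$ over independent forward and backward steps of $M_s$ gives $\varphi_{j+1}$. Inequality (10) and the bound on turns that are not plain therefore give, for $s<t<s+W$,

$$\Phi_{j,t+1}\le\Phi_{j+1,t}+O(K\alpha_s/m).$$

Use (9), iterate this inequality back to time $s+1$, and apply (4). The window's term in (6) is at most

$$\frac Km+\sum_{j=0}^{W-2}\Phi_{j,s+1}+O\Big(\frac{W^2K\alpha_s}m\Big)=O\Big(\frac Wm(1+WK\alpha_s)\Big).$$

There are between $r/(2W)$ and $I/W$ windows. The average of $\alpha_s$ over them is

$$O\big(K/m+KW/r+K^2\sqrt{KW/r}+K^2\varepsilon\big)=o(1/(WK)).$$

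This proves (6). The durations $I$ sum to at most $3\eta m$ over all targets, which proves the lemma. □

*Proof of Theorem 4.* The cycle through $v_0$ has length uniform on $\{2,4,\dots,2m\}$. Hence $v_0,\dots,v_{\lfloor\eta m\rfloor}$ are distinct except with probability at most $\eta$. Given this, one of the initial targets lies among $v_1,\dots,v_\ell$ except with probability

$$\exp(-\eta\ell/(2r))\le\exp(-1/(2\eta)).$$

Suppose that both events hold and there is no hit. At time $r$, the exposed path from $v_0$ has then not reached $v_\ell$. By time $t^*$ it contains $v_{\lfloor\eta m\rfloor}$, because it grows in every turn until it closes.

A successful output would therefore join this path while it is a target, and that would be a hit. By Lemma 11, the success probability is $O(\eta)+o(1)$. This is at most $1/10$ for small $\eta$ and large $\ell$. □

## B. Proof of Theorem 2

Let $\mathcal D$ be the event that $a_0,\dots,a_k$ are distinct. It has probability $1-k/n\ge3/4$.

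**Bounded $k$.** Suppose that $\mathbb E[Q_{\rm move}]\le10^{-4}n$. With probability at least $0.98$, the head never passes cell $n/100$. On that event, the output is determined by the coins and the first $n/100$ cells.

Given $\mathcal D$, the cell $a_{k-1}$ is uniform on $[n]\setminus\{1\}$, so it lies among those cells with probability at most $0.01$. Condition instead on the coins, those cells, and a simple path $a_0,\dots,a_{k-1}$ that ends outside them. Then $a_k$ is uniform on at least $n/2$ values.

The success probability is therefore at most $0.02+1/4+0.01+2/n<2/3$. This gives an $\Omega(n)$ bound for all $k$, so we may assume that $k$ exceeds a large constant.

**Cutting the tape.** Put $\theta=\min\{k,(n/s)\ln k\}$, and suppose that $\mathbb E[Q_{\rm move}]\le\alpha n\theta$ for a small constant $\alpha$. Some cut between $n/3$ and $2n/3$ is crossed at most $4\alpha\theta$ times in expectation.

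Give each player one side of the cut, including its blank cells. The player with the head simulates the machine and sends its configuration at each crossing. Tape writes remain with the owner of the cell. The output is announced at the end. If more than $80\alpha\theta$ crossings would be needed, an arbitrary output is announced instead.

By Markov's inequality, this protocol succeeds with probability at least $2/3-1/20$. It uses at most $80\alpha k+1$ rounds and $160\alpha n\ln k+O(\log n)$ bits.

**Shortening the path.** Put $k'=\min\{k,\lfloor\eta n/30\rfloor\}$, $\ell=\lfloor k'/30\rfloor$, and $j=k-k'$. Reveal $a_0,\dots,a_j$, and consider outcomes in which they are distinct.

Delete the cells $a_0,\dots,a_{j-1}$ and rename the value $a_0$ as $a_j$. This gives a uniform permutation $\pi'$ of the remaining cells, of which each player owns at least $n/12$. On $\mathcal D$ we have $a_k=(\pi')^{k'}(a_j)$.

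**Making the instance bipartite.** Reveal every edge of $\pi'$ that stays on one side of the cut. Discard the cycles these edges form, and contract their maximal paths to single vertices. Each side now has the same number $m$ of vertices. Conditional on everything revealed, the crossing edges form two independent uniform bijections. Each player can reconstruct their part of the tape from their bijection and the public data.

The number $m$ is hypergeometric with mean at least $n/24$. Thus $m\ge n/30$ with probability $1-o(1)$.

Until the orbit closes, each of the first $k'$ steps from $a_j$ changes sides with conditional probability at least $(n/12-k')/n\ge1/15$. The probability that $\mathcal D$ holds but fewer than $\ell$ of these steps change sides therefore tends to zero as $k$ grows.

Take $v_0$ to be the contracted path containing $a_j$, exchanging the players' names if necessary. Output the contracted path containing the emitted cell. With probability at least

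$$2/3-1/20-1/4-o(1)>1/10,$$

we have $m\ge n/30$, and the output is $v_i$ for some $\ell\le i\le k'\le\eta m$. Some fixed outcome of the revealed data with $m\ge n/30$ therefore has success probability greater than $1/10$.

Since $\ell=\Omega(\eta k)$, a small $\alpha$ and a large $k$ give at most $c_0\ell$ rounds and $c_0m\ln\ell$ bits. This contradicts Theorem 4. □

## C. Constructions

### C.1. Proof of Theorem 3

Following the pointers directly takes $O(kn)$ moves with one context block: a verifier reports the index as a tag, and the controller moves to that cell. This also handles bounded $C$.

For larger $C$, choose an integer $\mu=\Theta(C)$ with $2\le\mu\le n/100$. We give an algorithm that uses $O(\mu)$ words and $O(n/\mu)$ expected sweeps, and $O(n)$ sweeps in the worst case. A LAM can keep these words and a scratch copy in context, computing each updated word by a tool call. For a small enough ratio $\mu/C$, the machine belongs to the bounded-workspace class.

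**Walkers.** Let $U$ be the set of cells whose outgoing edge has not been traversed. Initially $U=[n]$. This set is not stored explicitly.

Making a cell of $U$ a *landmark* launches a walker there. A walker stores its origin, position and number of steps. A step from $x$ removes $x$ from $U$ and moves the walker to $\pi(x)$. After at least one step, a walker stops as soon as its position is a landmark. This includes a landmark newly created under it.

Because $\pi$ is injective and new landmarks come from $U$, no edge is traversed twice. Call a cell *unreached* if its incoming edge has not been traversed. There are $|U|$ unreached cells. The number of unreached landmarks equals the number of active walkers.

**Sketches.** Put $u_j=\lceil n/4^j\rceil$ and $\mu_j=\mu/2^j$. Let $J$ be least such that

$$n/4^J<\max\{100\mu,n/\mu\}.$$

For $0\le j<J$, choose consecutive disjoint intervals $B_j$ of size $\mu2^j$, starting with $B_0=[\mu]$. These indices satisfy $\mu_j\ge\sqrt\mu$ and $u_j\ge100\mu$. The intervals have total size at most $\sqrt{\mu n}/5\le n/2$.

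Fix a prime in $(n,2n]$. For each $j<J$, maintain the size of $U\cap B_j$ and its first $\lfloor8\mu_j\rfloor$ power sums modulo this prime. Also maintain $|U|$ and the first $100\mu$ power sums of $U$. Deleting a cell updates these values by subtraction. By Newton's identities, a set of size at most $d$ is determined by its size and its first $d$ power sums. The sketches occupy $O(\mu)$ words.

**Levels.** Level $j<J$ begins when $|U|=u_j$. If $|U\cap B_j|\le8\mu_j$, recover this set and make its cells landmarks.

In each sweep, read the pointer at every active walker's position. Then execute one step per walker, in launch order. When $|U|$ reaches $u_{j+1}$, discard the unused reads and end the level.

After the last level, if $|U|\le100\mu$, recover $U$ and make all its remaining cells landmarks. In either case, continue sweeping. This construction ends whenever no active walker remains.

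There are $O(\mu)$ landmarks. Each sweep shrinks $U$, so there are at most $n$ sweeps. At the end, every landmark has a stored shortcut to the next landmark on its cycle, together with the distance.

**Expected number of sweeps.** Call level $j$ successful if it starts with $\mu_j/4\le|U\cap B_j|\le8\mu_j$ and keeps at least $\mu_j/32$ walkers active throughout. Condition on the success of all earlier levels, and write $B_{<j}=\bigcup_{i<j}B_i$.

The set $U\cap B_{<j}$ consists of landmarks, so it has size at most $16\mu\le u_j/2$. The decisions made so far are invariant under relabelling the cells outside $B_{<j}$. Given its size, $U\setminus B_{<j}$ is therefore a uniform subset of those cells. Hence $|U\cap B_j|$ is hypergeometric with mean in $[\mu_j/2,4\mu_j]$. Chernoff bounds, which hold for sampling without replacement [18], show that the first condition fails with probability $\exp(-\Omega(\mu_j))$.

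Now condition on all steps executed before level $j$, and suppose that the first condition holds. The destinations of subsequent steps form a uniform sample without replacement from the $u_j$ unreached cells. At least $\mu_j/4$ of these cells are landmarks, and the level leaves at least $u_j/4$ cells unsampled. With probability $1-\exp(-\Omega(\mu_j))$, at least $\mu_j/32$ landmarks remain unreached. This gives the second condition.

Since $J=O(\log\mu)$ and $\mu_j\ge\sqrt\mu$, all levels succeed except with probability $O(1/\mu)$. Failures contribute $O(n/\mu)$ expected sweeps. A successful level takes at most

$$1+32u_j/\mu_j=O(2^{-j}n/\mu)$$

sweeps. After the last level, either every cell of $U$ becomes a landmark and one sweep suffices, or $|U|\le\lceil n/\mu\rceil$. The expected total is $O(n/\mu)$.

**Answering the query.** Cell $1$ is a landmark. Use the stored shortcuts to find the last landmark $a_{k-h}$ among $a_0,\dots,a_k$, and follow the remaining $h$ pointers on the tape. The answer is always correct.

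If $h>i$, the cells $a_k,\dots,a_{k-i}$ avoid $[\mu]$. Conditional on avoiding cell $1$, these cells are distinct and, by relabelling, form a uniform sample from $[n]\setminus\{1\}$. Thus

$$\Pr[h>i]\le\Big(1-\frac{\mu-1}{n-1}\Big)^{i+1},$$

and $\mathbb Eh=O(n/\mu)$. Each sweep or final hop costs $O(n)$ moves, giving $O(n^2/C)$ in expectation. □

### C.2. Proof of Proposition 5

Divide $[n]$ into $\min\{n,\lceil k\log n\rceil\}$ nearly equal intervals. An interval has a label of $d=O(\log(k\log n))$ bits. Let $\mathrm{lab}_i(x)$ be the label of $\pi^i(x)$.

Since $\mathrm{lab}_{i+1}(x)=\mathrm{lab}_i(\pi(x))$, all labels for $i\le t$ can be computed in $t$ sweeps with $O(ntd)$ bits. From any current cell, the labels identify $t$ intervals containing the next $t$ pointers. One sweep loads these intervals, using $O(t(n/k+\log n))$ bits, and advances $t$ hops. The total is $O(t+k/t)$ sweeps.

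For (ii), take $t=\lceil\sqrt k\rceil$. The space used is $O(n(\log n)^{1/4}\log\log n)=o(C\log n)$, and there are $O(\sqrt k)$ sweeps.

For (i), run the same procedure with $n=2m$ and $k=\ell$. Each sweep becomes $O(1)$ rounds in which the players exchange only the new labels or the required intervals. A sufficiently large constant $t$ gives at most $c_0\ell$ rounds. The communication is $O(mtd+\ell\log m)=O(m\log\ell)$. □
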